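# Floating-Point Aggregation on Integer Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

Network switches that aggregate gradients add integers, while the gradients themselves are floats. Natural compression bridges the two without any agreement on a common scale, but it needs a register bit for every possible exponent. We prove that this cost is inherent, and we determine how far extra rounds or extra instructions can reduce it.

Consider $n$ workers whose entries span $E$ powers of two, and ask for an unbiased sum with the variance guarantee of natural compression, up to a constant factor. With one round of addition and $n\le2^E$, the optimal register width is $\Theta(n\log(1+E/n))$ bits per coordinate. For many workers, the long accumulator is optimal even in its leading constant. With $r$ rounds the optimal width is $\min\{n,E\}^{1/r}$, up to logarithms and factors polynomial in $r$. If the switch can also take maxima, the one-round width is $\min\{\sqrt n,E\}$, up to logarithms. The lower bounds hold in every dimension, for arbitrary nonlinear encoders and unlimited shared randomness. All matching protocols are built on natural compression.

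## 1 Introduction

In each step of data-parallel training, $n$ workers hold vectors $x_1,\dots,x_n\in\mathbb R^d$ and need an estimate of
$$s:=\sum_{i=1}^n x_i .$$

**In-Network Aggregation.** A programmable switch can form this sum as the packets pass through it, provided that the summands are integers (Sapio et al., 2021). Secure aggregation imposes the same restriction (Bonawitz et al., 2017).

Horváth et al. (2022) proposed natural compression, $\mathcal C_{\rm nat}$, for this setting. It rounds each entry at random to an adjacent power of two, and they proved that
$$\mathbb E\,\mathcal C_{\rm nat}(t)=t,\qquad \mathbb E\,\mathcal C_{\rm nat}(t)^2\le \tfrac98t^2\qquad\forall t\in\mathbb R. \tag{1}$$
The guarantee holds at every scale and needs no coordination. However, the switch must expand each exponent into a long fixed-point number, as in a Kulisch accumulator (Kulisch and Miranker, 1986). Their prototype uses 64-bit registers to add numbers with 6-bit exponents.

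**The Common Scale.** Other systems avoid long registers by agreeing on a scale beforehand. They use additional communication (Sapio et al., 2021; Li et al., 2024) or past iterates (Mishchenko et al., 2022). Another line of work builds floating-point addition into the switch (Yuan et al., 2022). Accumulator width remains an obstacle to low-precision in-network collectives (Hoefler et al., 2026).

This raises a basic question. *Is there a short code for real numbers in which integer addition of codewords performs floating-point summation?* Known lower bounds for gradient compression concern a single sender (Safaryan et al., 2022) or inputs with a known norm bound (Chen et al., 2022), so they do not answer it.

**Summary of Contributions.** The answer is negative, and Table 1 gives the cost of each way around it.

- **One round.** Natural compression followed by exact modular summation is optimal up to a constant factor. For many workers, accepting a constant relative variance saves only a vanishing fraction of the long accumulator (Section 2).
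- **Several rounds.** We determine the trade-off between rounds and width. Coding all $d$ coordinates jointly does not improve it (Section 3).
- **Sums and maxima.** When the exponent range is large, addition alone and maximum alone each need about $n$ bits, which is the cost of not aggregating at all. Used side by side in one round, they need about $\sqrt n$ bits, and this is optimal (Section 4).

| Switch operations | Rounds | Optimal bits per coordinate | Result |
|---|---|---|---|
| add | 1 | $\Theta(n\log(1+E/n))$ | Theorem 4 |
| add | $r$ | $\widetilde\Theta(\min\{n,E\}^{1/r})$ | Theorem 6 |
| add, max | 1 | $\widetilde\Theta(\min\{\sqrt n,E\})$ | Theorem 8 |
| add, max | 2 | $O(\log(nE))$ | standard |

*Table 1: Register width for entrywise variance $\omega=1/4$ and $n\le2^E$. The tilde hides factors polynomial in $r$ and $\log(nE)$.*

## 2 Integer Aggregation

Let $n,E\ge2$ be integers. After rescaling, all input entries lie in
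$$\mathbb F_E:=\{0\}\cup\{t\in\mathbb R:1\le|t|\le2^E\}.$$
The exponent range of binary32 accommodates $E=253$. We write $\log$ for the base-two logarithm.

**Definition 1 (Additive protocol).** An $r$-round additive protocol of *width* $b$ uses finite abelian groups $G_1,\dots,G_r$ with $\sum_t\log|G_t|\le bd$, and a shared random seed $\xi$ independent of the inputs. In round $t$ the switch broadcasts
$$\Pi_t=\sum_{i=1}^n\phi_{t,i}(x_i,\Pi_1,\dots,\Pi_{t-1},\xi)\in G_t .$$
The output $\hat s$ is a function of $(\Pi_1,\dots,\Pi_r,\xi)$. The encoders $\phi_{t,i}$ and the decoder are arbitrary measurable maps.

The width counts register bits. The definition covers wrap-around integers, XOR, private randomness, and any table lookup that the switch applies to a packet before adding it.

**Definition 2 (Variance).** A protocol has *normwise variance* $\omega$ if, for all inputs,
$$\mathbb E\hat s=s,\qquad \mathbb E\|\hat s-s\|^2\le\omega\sum_i\|x_i\|^2 .$$
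It has *entrywise variance* $\omega$ if, in addition, $\mathbb E(\hat s_j-s_j)^2\le\omega\sum_ix_{ij}^2$ for every coordinate $j$.

The normwise condition is the property of worker-side compression that gives linear speedup in the SGD analysis of Horváth et al. (2022). The entrywise condition is the floating-point guarantee, under which small coordinates stay accurate next to large ones. By (1), the exact sum of independently compressed inputs has entrywise variance $1/8$.

**Theorem 3.** *Let $K,g$ be positive integers with $Kg\le n$. In every dimension, a one-round additive protocol with normwise variance $\omega$ has width*
$$b\ \ge\ \frac{K\,(1-4^{-E/K})}{(1+\omega/g)\ln4}.$$

Take $E=253$, $\omega=1/8$ and $g=1$. Then 64 workers need more than 40 bits per coordinate, which is more than an uncompressed float. With 1024 workers, more than 190 bits are needed.

**Theorem 4.** *Fix $\omega\ge1/8$, and let $b^\star$ be the least width of a one-round additive protocol with entrywise variance $\omega$. For $n\le2^E$,*
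$$b^\star=\Theta\big(n\log(1+E/n)\big).$$
*For all $n\ge E$,*
$$E\Big(1-O\big(\sqrt{E/n}\big)\Big)\le b^\star\le E+\log n+2 .$$
*The implied constants depend only on $\omega$.*

Thus $b^\star=(1+o(1))E$ whenever $n/E\to\infty$ and $\log n=o(E)$.

The reason is that addition cannot forget. One can subtract the message of the largest worker and decode again, so the register must retain every scale. This peeling idea underlies the augmented-indexing bounds for streams with deletions (Kane et al., 2010). We use it in the entropy form of Kaimanovich and Vershik (1983), and convert variance to information in the manner of Braverman et al. (2020).

**An unknown common scale is cheap.** The cost comes from differences in scale between workers.

**Theorem 5.** *Suppose that, in each coordinate, the nonzero magnitudes are within a factor $2^\Delta$ of each other, where $\Delta$ is a known integer. Then one round of width $2\Delta+O(\log(nE))$ gives entrywise variance $1/8$.*

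For $2\le\Delta\le\min\{n,E\}$, Theorem 3 shows that the linear dependence on $\Delta$ is necessary.

## 3 Aggregation in Several Rounds

For normwise variance in high dimension, a second round removes the difficulty, because the workers can agree on one scale for the whole vector. Entrywise variance requires a scale for each coordinate. One might hope to amortize the search for these scales over many coordinates. The main result of this section rules that out.

**Theorem 6.** *Let $m=\min\{n,E\}$. In every dimension, an $r$-round additive protocol with entrywise variance $\omega$ has width*
$$b\ \ge\ \frac{m^{1/r}}{500\,(1+\omega)\,r\ln(2r)} .$$
*Conversely, width $O\big(r\,m^{1/r}\log^2(nE)\big)$ suffices for $\omega=1/4$.*

In particular, if $n$ and $E$ are polynomially related, then $\Theta(\log E/\log\log E)$ rounds are necessary and sufficient for a width polynomial in the length of the exponent field.

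The recursive hard distribution follows the tradition of round and pass elimination (Miltersen et al., 1998; Guha and McGregor, 2008). The difficulty here is to handle all coordinates at once. Conditioning on a broadcast sum makes the workers dependent, and an encoder may mix its coordinates nonlinearly. We deal with this by splitting the smaller workers at random into disjoint sets. One set hides the information sent so far, while the other is kept in reserve for the next round.

## 4 Aggregation with Sums and Maxima

Collective libraries also offer integer maximum. Unlike addition, a maximum discards small inputs, so the peeling argument does not apply to it.

**Definition 7 (Sum–max protocol).** A sum–max protocol is a one-round additive protocol with additional *lanes*. Each worker sends an arbitrary $w$-bit integer to each lane of length $w$, and the decoder receives the maximum in every lane. Lanes may have different lengths. The width counts the lanes as well as the group.

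Minimum and bitwise AND and OR are special cases. The lanes and the adder do not interact during the round. Such interaction is what allows a floating-point adder to align its operands.

**Theorem 8.** *In every dimension, a sum–max protocol with normwise variance $\omega$ has width*
$$b\ \ge\ \frac{\min\{\lfloor\sqrt n\rfloor,E\}}{30(1+\omega)} .$$
*If it uses only lanes, then $b=\Omega\big(n/((1+\omega)\log n)\big)$. Conversely, there is a sum–max protocol with entrywise variance $1/4$ and width*
$$O\big(\min\{\sqrt n\,\log^4(nE),\ E+\log n\}\big).$$

The protocol uses lanes to recover about $\sqrt n$ of the largest entries. It estimates the others with a CountSketch (Charikar et al., 2002) indexed by exponent. This alone fails when many small entries have the same sign, since their hash collisions add up.

We therefore run a random tournament that writes the sum, exactly, as a combination of $\log n$ randomly signed sums and one single entry. The decomposition is a relative of the recursive sketches of Braverman and Ostrovsky (2013).

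## 5 Conclusions and Future Work

The long registers used with natural compression are forced by its scale-free guarantee. Extra rounds replace the width by its $r$-th root, and a maximum instruction replaces $n$ by $\sqrt n$. Neither a fixed number of additive rounds nor one round with maxima approaches the length of a float as $n$ and $E$ grow. The exact logarithmic factors in Theorems 6 and 8, and the exact dependence on $r$, remain open.

# Appendix

Entropy and mutual information are measured in nats.

## A Details and Proofs for Section 2

### A.1 Two Lemmas

**Lemma 9 (Correlation).** *Let $Y$ be uniform on $\{\pm1\}^d$ or standard Gaussian in $\mathbb R^d$. Let $U$ be a nonzero square-integrable function of a random variable $Z$. Then*
$$I(Y;Z)\ge\tfrac12\,\mathbb E\big\|\mathbb E[Y\mid Z]\big\|^2\ge\frac{(\mathbb E\langle Y,U\rangle)^2}{2\,\mathbb E\|U\|^2}.$$

*Proof.* In both cases $\mathbb Ee^{\langle u,Y\rangle}\le e^{\|u\|^2/2}$. By the variational formula for relative entropy, a law with mean $u$ has divergence at least $\|u\|^2/2$ from the law of $Y$. Apply this to the conditional law given $Z$. The second inequality is Cauchy–Schwarz. ∎

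**Lemma 10 (Peeling).** *Let $X_1,\dots,X_K$ be independent, and let $P_k=\sum_{l\le k}\psi_l(X_l)$ take values in a finite abelian group $G$. Then $\sum_kI(X_k;P_k)\le\ln|G|$.*

*Proof.* Translation is a bijection, so $H(P_k\mid X_k)=H(P_{k-1})$. The sum telescopes to $H(P_K)$. ∎

### A.2 Proof of Theorem 3

Form $K$ groups of $g$ workers, and give any remaining workers the zero vector. Let $q=4^{E/K}$, and let $\sigma_1,\dots,\sigma_K$ be independent and uniform on $\{\pm1\}^d$. Every member of group $k$ holds $q^{(k-1)/2}\sigma_k$.

Let $P_k$ be the sum of the messages of groups $1,\dots,k$. Let $\hat s^{(k)}$ be the output when the inputs of all later groups are replaced by zero. Messages on zero inputs depend only on $\xi$, so $\hat s^{(k)}$ is a function of $(P_k,\xi)$. Definition 2 gives
$$\mathbb E\langle\sigma_k,\hat s^{(k)}\rangle=dg\,q^{(k-1)/2},\qquad \mathbb E\|\hat s^{(k)}\|^2\le d(g^2+\omega g)\frac{q^{k-1}}{1-1/q}.$$
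By Lemma 9,
$$I(\sigma_k;P_k\mid\xi)\ge\frac{d(1-1/q)}{2(1+\omega/g)}.$$
By Lemma 10, applied for each value of $\xi$, these $K$ terms sum to at most $bd\ln2$. ∎

### A.3 Proof of Theorem 4

**Upper bounds.** Treat the coordinates separately. Each worker applies $\mathcal C_{\rm nat}$ independently and obtains
$$z_i\in\mathcal P:=\{0,\pm1,\pm2,\dots,\pm2^E\}.$$
By (1), it suffices to recover $\sum_iz_i$ exactly. Addition modulo $n2^{E+1}+1$ does so with at most $E+\log n+2$ bits. For $E\le n\le2^E$, this is $O(n\log(1+E/n))$.

Now let $n\le E$. The difference of two possible sums is a sum of $2n$ elements of $\mathcal P$, so it takes at most $D=\binom{2n+2E+2}{2n}$ values. Each nonzero difference has at most $2E+1$ prime factors. Hence one of the first $N=D(2E+1)+1$ primes divides no nonzero difference. Addition modulo this prime determines the sum. The prime is at most $N^2$, and $\log N=O(n\log(1+E/n))$.

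**Lower bounds.** For $n\ge E$, apply Theorem 3 with $g=\lceil\sqrt{n/E}\rceil$ and $K=\lfloor n/g\rfloor$. Since $1-e^{-y}\ge y-y^2/2$,
$$b\ge E\,\frac{1-(E\ln2)/K}{1+\omega/g}=E\Big(1-O\big(\sqrt{E/n}\big)\Big).$$
Taking $g=1$ and $K=\min\{n,E\}$ gives $b=\Omega(\min\{n,E\})$. It remains to gain the logarithm when $\Delta:=\lfloor E/n\rfloor$ exceeds a large constant.

Give worker $k$ independent entries with uniform signs and with exponents uniform in $\{(k-1)\Delta,\dots,k\Delta-1\}$. Define $P_k$ and $\hat s^{(k)}$ as in Section A.2, with groups of size one. The ratio $Y=\hat s^{(k)}_j/x_{kj}$ satisfies
$$\mathbb EY=1,\qquad \mathbb EY^2\le\gamma:=\tfrac43(1+\omega).$$
The events $Y<1/2$ and $Y>4\gamma$ contribute at most $1/2$ and $1/4$ to the mean. By Cauchy–Schwarz, the event $1/2\le|Y|\le4\gamma$ therefore has probability at least $1/(16\gamma)$.

If $x_{kj}$ and $\hat s_j^{(k)}$ were independent, this event would have probability at most $\log(16\gamma)/\Delta$. Data processing gives
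$$I(x_{kj};P_k\mid\xi)\ge\frac1{16\gamma}\ln\frac{\Delta}{\log(16\gamma)}-\ln2 .$$
Sum over the independent coordinates and apply Lemma 10. This gives $b=\Omega(n\log\Delta)$. ∎

### A.4 Proof of Theorem 5

After natural compression, the exponents of the nonzero $z_i$ in a coordinate differ by at most $\Delta+1$. Two registers of $O(\log(nE))$ bits record their number and their sum. If the number is zero, the output is zero. Otherwise the decoder knows the mean exponent $\bar a$.

A third register adds the $z_i$ modulo the odd number $M=2n4^{\Delta+1}+1$. Put $a_0=\lceil\bar a\rceil-\Delta-1$. All exponents lie in $[a_0,a_0+2\Delta+2]$, so $2^{-a_0}\sum_iz_i$ is an integer of magnitude at most $n4^{\Delta+1}$. Since $2$ is invertible modulo $M$, the third register determines this integer. ∎

## B Details and Proofs for Section 3

### B.1 The Hard Distribution

Put $k=\lfloor m^{1/r}\rfloor\ge m^{1/r}/2$ and $\mathcal H=bd\ln2$.

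Giving uniform signs to a single worker and applying Lemma 9 shows that every protocol has $\mathcal H\ge d/(2(1+\omega))$. This proves the lower bound when $k\le\ln(2r)$. We may therefore assume that $p:=\ln(2r)/k<1$.

Take the complete $k$-ary tree of depth $r$. Number its leaves $0,\dots,k^r-1$ from left to right and identify them with workers. Any other workers hold zero. For each coordinate $j$, draw the following independent *variables*:

- a stop bit $B_{u,j}\sim{\rm Bernoulli}(p)$ for every non-root node $u$;
- a uniform sign $\sigma_{w,j}$ for every leaf $w$.

In each coordinate, the root is both *present* and *terminal*. Another node is present if its parent is present and all its left siblings have stop bit $0$. It is terminal if it is present, its parent is terminal, and its own stop bit is $1$.

Set $x_{wj}=2^w\sigma_{w,j}$ if $w$ is present in coordinate $j$, and $x_{wj}=0$ otherwise. Each depth has at most one terminal node per coordinate. A terminal leaf is the rightmost present leaf, and one exists with probability
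$$\big(1-(1-p)^k\big)^r\ge1-re^{-pk}=\tfrac12. \tag{2}$$

For the analysis, *mark* every node independently with probability $1/2$. For a node $u$ of depth $t\ge1$, let $C(u)$ be the set of marked nodes of depth $t$ to the left of $u$ whose parent is either unmarked or equal to the parent of $u$. For the root, let $C(u)=\emptyset$.

For a node $u$ of depth $t$, define three objects.

- The *interior* $\Lambda_u$ consists of the stop bits of the proper descendants of $u$ and the signs of the leaves in its subtree, in all coordinates.
- The *outside* $O_u$ consists of all variables that are not in the interior of a node of $\{u\}\cup C(u)$.
- The *summary* $Z_u$ consists of the presence indicators of the nodes of $\{u\}\cup C(u)$ in all coordinates, the broadcasts $\Pi_1,\dots,\Pi_{t-1}$, and partial sums $Q_1,\dots,Q_t$. Here $Q_l$ is the sum of the round-$l$ messages of the workers in the subtrees of $\{u\}\cup C(u)$.

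For the root, $O_u$ and $Z_u$ are trivial. **In Sections B.2 and B.3, all conditional laws and informations are also conditioned on $\xi$ and the marks.** Unconditional expectations average over these as well.

### B.2 Three Lemmas Needed for the Proof of Theorem 6

**Lemma 11 (Summaries).** *If $u$ has depth $t$, then $(O_u,Z_u)$ determines $\Pi_1,\dots,\Pi_t$. Moreover, $\Lambda_u$ and $O_u$ are independent given $Z_u$.*

*Proof.* Call the workers in the subtrees of $\{u\}\cup C(u)$ *inner*. Their inputs are determined by the interiors and presence indicators of these nodes. Those indicators, and all other inputs, are determined by $O_u$. The outer messages can thus be computed from $(O_u,Z_u)$, which proves the first claim.

Fix a value of $Z_u$, with presence indicators $S$, broadcasts $\pi$ and partial sums $\bar Q$. By induction on the rounds, $Z_u$ takes this value exactly when both of the following hold.

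1. The presence indicators equal $S$, and the outer messages computed from the history $\pi$ sum to $\pi_l-\bar Q_l$ for every $l<t$.
2. The inner messages computed from $S$, the interiors and $\pi$ sum to $\bar Q_l$ for every $l\le t$.

The first event depends only on $O_u$, and the second only on the interiors. Conditioning on both preserves their independence. ∎

**Lemma 12 (Information budget).** *For $1\le t\le r$,*
$$\sum_{u\text{ of depth }t}I(\Lambda_u;Z_u)\le8\mathcal H .$$

*Proof.* Let $C_t$ be the set of marked nodes of depth $t$ with an unmarked parent. The event $u\in C_t$ has probability $1/4$. It depends only on the marks of $u$ and its parent, and $C(u)$ does not depend on those two marks. Hence the sum in the lemma is four times the expected sum over $u\in C_t$.

Fix $\xi$ and the marks. For $u\in C_t$, the set $C(u)$ consists of the members of $C_t$ to the left of $u$. Let $T$ be the collection of stop bits of depth at most $t$. Let $V$ consist of $\Pi_1,\dots,\Pi_{t-1}$ and the partial sums, in rounds $1,\dots,t$, over all workers in the subtrees of $C_t$. Then $H(V)\le2\mathcal H$.

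Write $\Lambda_{>u}$ for the interiors of the members of $C_t$ to the right of $u$. By subtracting the messages of their workers, we can compute $Z_u$ from $(V,T,\Lambda_{>u})$. The interiors at depth $t$ are independent of each other and of $T$. The chain rule now gives
$$\sum_{u\in C_t}I(\Lambda_u;Z_u)\le\sum_{u\in C_t}I(\Lambda_u;V\mid T,\Lambda_{>u})\le H(V)\le2\mathcal H. \qquad∎$$

Let $c$ be a child of $u$. Obtain $\Lambda_u^{c,j}$ from $\Lambda_u$ by deleting the bits $B_{c,j'}$ with $j'\ge j$ and all stop bits of the right siblings of $c$. Let $\mathcal G_{c,j}$ be the $\sigma$-algebra generated by $(O_u,Z_u,\Lambda_u^{c,j})$, and put
$$q_{c,j}:=\Pr(B_{c,j}=1\mid\mathcal G_{c,j})=\Pr(B_{c,j}=1\mid Z_u,\Lambda_u^{c,j}).$$
The equality follows from Lemma 11. Call the pair $(c,j)$ *exposed* if $q_{c,j}>8p$. Define
$$N_{u,j}:=\begin{cases}\displaystyle\sum_{c\text{ child of }u}B_{c,j}\,\mathbf 1\{q_{c,j}>8p\}&\text{if $u$ is not a leaf},\\[3mm] \tfrac12\mu_{u,j}^2,\quad\text{where }\mu_{u,j}:=\mathbb E[\sigma_{u,j}\mid Z_u],&\text{if $u$ is a leaf}.\end{cases}$$

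**Lemma 13 (Unexposed nodes).** *For $1\le t\le r$,*
$$\sum_{u\text{ of depth }t}\ \sum_j\mathbb E\big[B_{u,j}\,\mathbf 1\{q_{u,j}\le8p\}\,N_{u,j}\big]\le64\,p\,\mathcal H .$$

*Proof.* We first show that
$$\sum_j\mathbb EN_{u,j}\le I(\Lambda_u;Z_u). \tag{3}$$
For a leaf, this is Lemma 9. For any other node, note that the binary relative entropy satisfies ${\rm kl}(q\|p)\ge q\ln(q/p)-q\ge q$ whenever $q>8p$. Therefore
$$\sum_j\mathbb EN_{u,j}=\sum_{c,j}\mathbb E\big[q_{c,j}\mathbf 1\{q_{c,j}>8p\}\big]\le\sum_{c,j}I(B_{c,j};Z_u\mid\Lambda_u^{c,j}),$$
and the chain rule gives (3).

Next we show that $N_{u,j}$ is $\mathcal G_{u,j}$-measurable. It is a function of $(Z_u,\Lambda_u)$. This pair is determined by $\Pi_1,\dots,\Pi_{t-1}$ together with the interiors and presence indicators of $\{u\}\cup C(u)$.

Let $v$ be the parent of $u$. The broadcasts are $\mathcal G_{u,j}$-measurable by Lemma 11 applied to $v$. The only variables not supplied by $O_v$ and $\Lambda_v^{u,j}$ are the following:

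- some stop bits of $u$, and the stop bits of its right siblings;
- the interiors of the nodes of $C(v)$.

The parent of a node in $\{u\}\cup C(u)$ is either $v$ or unmarked, so it does not belong to $C(v)$. The interior of such a node therefore contains none of the listed variables. Its presence depends only on stop bits of depth less than $t$ and on those of its left siblings, and none of these is listed either. This proves measurability.

Conditioning on $\mathcal G_{u,j}$ now bounds each term in the lemma by $8p\,\mathbb EN_{u,j}$. The claim follows from (3) and Lemma 12. ∎

### B.3 Proof of Theorem 6: Lower Bound

Let $\varepsilon_t$ be the expected number of pairs $(u,j)$ of depth $t$ that are both terminal and exposed. At depth one, $q_{u,j}=p$, so $\varepsilon_1=0$.

Suppose that $(c,j)$ is terminal and exposed, and that its parent $u$ is not the root. Then $(u,j)$ is terminal, $B_{u,j}=1$ and $N_{u,j}\ge1$. So either $(u,j)$ is exposed, or it contributes at least $1$ to the sum in Lemma 13. A node has at most one terminal child in each coordinate. Hence $\varepsilon_{t+1}\le\varepsilon_t+64p\mathcal H$.

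Let $\tau_{w,j}$ indicate that leaf $w$ is terminal in coordinate $j$. We use $\mu_{w,j}^2\le1$ for exposed pairs and Lemma 13 for the others. This gives
$$\sum_{w,j}\mathbb E[\tau_{w,j}\mu_{w,j}^2]\le\varepsilon_r+128p\mathcal H\le64(r+1)p\mathcal H. \tag{4}$$

Both $\tau_{w,j}$ and $\hat s$ are determined by $(O_w,Z_w)$. By Lemma 11 and unbiasedness,
$$\mathbb E[\tau_{w,j}\mu_{w,j}\hat s_j]=\mathbb E[\tau_{w,j}\sigma_{w,j}\hat s_j]=2^w\,\mathbb E\tau_{w,j}.$$
If $w$ is terminal, then $\sum_ix_{ij}^2\le\frac434^w$. The signs are independent of the stop bits, so the entrywise guarantee gives
$$\mathbb E[\tau_{w,j}\hat s_j^2]\le\tfrac43(1+\omega)4^w\,\mathbb E\tau_{w,j}.$$
By Cauchy–Schwarz,
$$\mathbb E[\tau_{w,j}\mu_{w,j}^2]\ge\frac{3\,\mathbb E\tau_{w,j}}{4(1+\omega)}.$$
Summing over $w$ and $j$, and using (2) and (4), we obtain
$$\frac{3d}{8(1+\omega)}\le64(r+1)\,\frac{\ln(2r)}k\,bd\ln2 .$$
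The stated bound follows from $k\ge m^{1/r}/2$ and $r+1\le2r$. ∎

### B.4 Proof of Theorem 6: Upper Bound

Section A.3 covers $r=1$, so let $r\ge2$. We may also assume $r\le n$, since surplus rounds can be left unused.

Treat the coordinates separately and apply $\mathcal C_{\rm nat}$ first. This gives $z_i\in\mathcal P$. Put $W=\sum_iz_i^2$. It suffices to estimate $\sum_iz_i$ without bias and with variance at most $W/9$, because (1) then gives $\omega\le\frac18+\frac98\cdot\frac19=\frac14$.

**Fixed-point step.** Suppose that all workers know a number $\lambda>0$ with $\lambda^2\le W$, and that the participating workers have $|z_i|\le2^h\lambda$. They round independently and without bias to adjacent multiples of $\lambda/\lceil\sqrt{5n}\rceil$, and the switch adds the resulting integers. This takes $h+O(\log n)$ bits and has variance at most $W/20$.

**Search over exponents.** Let $k=\lceil(E+1)^{1/r}\rceil$. In each of the first $r-1$ rounds, split the current interval of exponents into $k$ parts. Count the workers in each part and keep the highest nonempty one. If all parts are empty, output zero.

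This places the largest exponent in a known interval $[a,a+k)$. The last round is a fixed-point step with $\lambda=2^a$ and $h=k$. The total width is $O(rk\log n)$.

**Search over workers.** This protocol uses the standard sampling approach to selection. Let $k=\lceil n^{1/r}\rceil$ and $M=\lceil k\ln(21nr)\rceil$. Rank the workers by the distinct keys $(|z_i|,i)$. Let $A_t$ consist of the first $\min\{k^t,n\}$ workers in a shared random permutation.

In round one, all of $A_1$ report. In round $t>1$, the members of $A_t$ whose keys exceed every key in $A_{t-1}$ report.

To report, worker $i$ encodes $z_i$ as a nonzero residue $c_i$ modulo a prime of size $O(nE)$ that exceeds $\max\{n,2E+3\}$. It sends $(c_ii^l)_{0\le l<2M}$ and adds one to a counter. Any set of at most $2M$ of these Vandermonde columns is linearly independent. The reports can therefore be decoded if there are at most $M$ of them. Otherwise the counter signals an overflow.

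Given $A_t$, the set $A_{t-1}$ is a uniformly random subset of relative size at least $1/k$. So round $t$ overflows with probability at most $e^{-M/k}$. The probability $\rho$ of no overflow depends only on the distribution of ranks, and hence is the same for all inputs. It satisfies $1/\rho\le1+1/(20n)$.

In round $r$, the workers who do not report also perform a fixed-point step with $\lambda=\max_{i\in A_{r-1}}|z_i|$ and $h=0$. If $\lambda=0$, their sum is zero. After an overflow, the output is zero. Otherwise the output is the fixed-point sum plus the values reported in round $r$, divided by $\rho$.

This estimate is unbiased. Since $(\sum_iz_i)^2\le nW$, its variance is at most
$$(1/\rho-1)\,nW+\frac{W}{20\rho}\le\frac W9 .$$
The width is $O(rM\log(nE))$. The better of the two protocols gives the stated bound. ∎

## C Details and Proofs for Section 4

### C.1 Proof of Theorem 8: Lower Bounds

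We use the entropy power inequality in the following form (Dembo et al., 1991). If $Y_1,\dots,Y_g$ are independent random vectors with finite second moments and finite differential entropies, then
$$h\Big(g^{-1/2}\sum_iY_i\Big)\ge\frac1g\sum_ih(Y_i). \tag{5}$$

Let $K\le\min\{n,E\}$. Form $K$ groups of $g=\lfloor n/K\rfloor$ workers, and give any other workers zero. Draw independent standard Gaussian vectors $Y_i\in\mathbb R^d$. Worker $i$ of group $k$ holds $2^{k-1}{\rm sign}(Y_i)$. Put
$$\Gamma_k=g^{-1/2}\sum_{i\in\text{group }k}Y_i .$$

**The record list.** Fix $\xi$. In each lane, call a group a *record* if its largest message exceeds all messages of earlier groups. Let $\mathcal R$ list, for every lane and every record, that message and the first worker of the group who sends it.

A value of $\mathcal R$ imposes a separate constraint on each worker:

- in a group that is not a record, every message is at most the previous record;
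- in a record group, the listed worker sends the listed value, earlier workers send less, and later workers send no more.

Hence the $Y_i$ remain independent given $\mathcal R$. Applying (5) conditionally gives
$$I(\Gamma_k;\mathcal R)\le\frac1g\sum_{i\in\text{group }k}I(Y_i;\mathcal R).$$
Summed over $k$, the right-hand sides total at most $H(\mathcal R)/g$.

Let $P_k\in G$ be the sum of the additive messages of groups $1,\dots,k$. Lemma 10, applied conditionally on $\mathcal R$, gives $\sum_kI(\Gamma_k;P_k\mid\mathcal R)\le\ln|G|$. Averaging over $\xi$, we obtain
$$\sum_kI(\Gamma_k;\mathcal R,P_k\mid\xi)\le\ln|G|+H(\mathcal R\mid\xi)/g. \tag{6}$$

**Accuracy.** Let $\hat s^{(k)}$ be the output when all groups after $k$ hold zero. The list $\mathcal R$ determines the lane maxima over the first $k$ groups, so $\hat s^{(k)}$ is a function of $(\mathcal R,P_k,\xi)$. Moreover,
$$\mathbb E\langle\Gamma_k,\hat s^{(k)}\rangle=d\,2^{k-1}\sqrt{2g/\pi},\qquad\mathbb E\|\hat s^{(k)}\|^2\le\tfrac43(1+\omega)\,dg\,4^{k-1}.$$
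Lemma 9 and (6) yield
$$\frac{3Kd}{4\pi(1+\omega)}\le\ln|G|+\frac{H(\mathcal R\mid\xi)}g. \tag{7}$$

**Length of the list.** A lane of length $w\ge1$ has at most $\min\{K,2^w\}$ records. They can be described with $\min\{K,2^w\}(w+1+\log n)$ bits.

Choose $K=\min\{\lfloor\sqrt n\rfloor,E\}$, so that $g\ge\sqrt n/2$. We claim that
$$\min\{\sqrt n,2^w\}\log n\le3w\sqrt n .$$
For $w\ge\frac12\log n$ this is immediate. For smaller $w$, the function $2^w/w$ is convex, so it suffices to check the endpoints $w=1$ and $w=\frac12\log n$.

Each lane thus contributes at most $5w\sqrt n$ bits to $\mathcal R$. The right-hand side of (7) is then at most $10\,bd\ln2$. Since $40\pi\ln2/3<30$, the first bound follows.

If the protocol uses only lanes, take $K=1$ and $|G|=1$. The right-hand side of (7) is then at most $(2+\log n)\,bd\ln2/n$, which gives the second bound. ∎

### C.2 Proof of Theorem 8: Upper Bound

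The width $E+\log n+2$ was obtained in Section A.3. For the other bound, as in Section B.4, it suffices to estimate the sum of $z_1,\dots,z_n\in\mathcal P$ without bias and with variance at most $W/9$. Add dummy workers holding zero so that $n$ is a power of two, and put $L=\lceil9\sqrt{n\log n}\,\rceil$.

**The tournament.** Let $A_0$ be the set of all workers. Given $A_l$, pair its members in index order. Use the shared seed to promote one uniformly chosen member of each pair to $A_{l+1}$.

For $i\in A_l$, put $y^l_i=-z_i$ if $i$ is promoted, and $y_i^l=z_i$ otherwise. If $i^\star$ is the last survivor, then telescoping gives
$$\sum_iz_i=nz_{i^\star}+\sum_{l=0}^{\log n-1}2^l\sum_{i\in A_l}y_i^l. \tag{8}$$
Worker $i^\star$ writes its value into a register of its own. We estimate the inner sums in parallel, with independent randomness.

**One level.** Write $A=A_l$, $y_i=y_i^l$ and $W_A=\sum_{i\in A}z_i^2$. The level has three components.

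1. *Lanes.* Hash the workers of $A$ independently to $2L$ lanes. A worker with $y_i\ne0$ sends its lane a positive integer encoding (exponent, index, sign) in lexicographic order. All other messages are zero. Repeat this independently $\lceil3\log L\rceil$ times.
2. *Counters.* For each exponent $a$, draw an independent uniform bucket $\beta(a)\in\{1,\dots,L\}$ and sign $\chi(a)$. A worker with exponent $a$ adds $\chi(a)\,{\rm sign}(y_i)$ to counter $\beta(a)$, modulo $2n+1$.
3. *A sample.* A uniformly chosen worker $J\in A$ writes $y_J$ into a separate register.

Let $S$ be the set of workers with $y_i\ne0$ who win some lane. If $|S|\ge L$, let $\theta$ be the $L$-th largest exponent in $S$. Otherwise let $\theta=-1$. The decoder subtracts the contributions of $S$ from the counters, obtains integers $c_1,\dots,c_L$, and returns
$$\sum_{i\in S}y_i\;+\;\sum_{a=0}^{\theta}2^a\chi(a)\,c_{\beta(a)}\;+\;|A|\,y_J\,\mathbf 1\{J\notin S,\ |y_J|>2^\theta\}. \tag{9}$$

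Given the tournament and the lane hashes, the second term is an unbiased estimate of the sum over workers outside $S$ with exponent at most $\theta$. The third term is an independent unbiased estimate of the sum over the remaining workers outside $S$. So (9) is conditionally unbiased.

**Variance of the counters.** Let $\nu_a$ be the sum of ${\rm sign}(y_i)$ over the workers of $A\setminus S$ with exponent $a$. The estimate $\chi(a)c_{\beta(a)}$ of $\nu_a$ has variance at most $\|\nu\|^2/L$. By the triangle inequality, the second term of (9) has conditional variance at most $4^{\theta+1}\|\nu\|^2/L$.

Given $A$, neither $S$ nor $\theta$ depends on the promotions at this level. Thus $\nu$ is a sum of $|A|/2$ vectors of norm at most $2$ with independent uniform signs, and $\mathbb E\|\nu\|^2\le2|A|$.

If $\theta\ge0$, then $L4^\theta\le W_A$. If $\theta=-1$, the second term vanishes. Its average conditional variance is therefore at most $8|A|W_A/L^2$.

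**Variance of the sample.** In each repetition, each of the $L$ largest nonzero keys wins its lane with probability at least $1/2$. If there are fewer than $L$ nonzero keys, this holds for all of them. Hence, except with probability $L^{-2}$, all these workers belong to $S$, and then the third term of (9) is zero. In every case its second moment is at most $|A|W_A$. It therefore contributes at most $|A|W_A/L^2$.

**Total.** We have $|A_l|=n2^{-l}$ and $\mathbb EW_{A_l}=2^{-l}W$. Given the tournament, the errors of the levels are independent and centered. By (8), the total variance is at most
$$\sum_{l=0}^{\log n-1}4^l\,\frac{9\,n2^{-l}\,2^{-l}W}{L^2}=\frac{9n\log n}{L^2}\,W\le\frac W9 .$$
Each of the $\log n$ levels uses $O(L\log L\cdot\log(nE))$ bits, so the width is $O(\sqrt n\log^4(nE))$. ∎

For the last row of Table 1, one round of maxima finds the largest exponent, and the second round is a fixed-point step.

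## D Limitations and Extensions

The lower bounds concern aggregation with a guarantee for every input. They do not bound the total cost of training, where a method may predict scales from earlier iterations or tolerate occasional clipping. Theorem 6 needs the entrywise guarantee, whereas Theorems 3 and 8 need only the normwise one.

We count register bits and not computation. In particular, the prime modulus in Section A.3 is found by a counting argument, and we give no fast decoder for it. The protocols of Sections B.4 and C.2 establish the optimal exponents and have not been tuned for practical sizes.

A counter of $\log(n+1)$ bits simulates one bit of AND or OR. The lower bound of Theorem 6 therefore extends, up to that factor, to switches that also have these instructions.
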